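\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1:}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\bf Lie Algebraic Conditions for Global Stabilization by Time-Varying Feedback Smooth Away from the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth affine in the control systems with drift and unconstrained inputs, we prove a higher order Artstein--Sontag theorem. A pointwise condition on a smooth Lyapunov function, involving brackets of arbitrary length that contain the drift at most once, implies uniform global asymptotic stabilization by a memoryless time-varying feedback. The feedback is smooth away from the origin and may be unbounded near it. It can be made continuous everywhere if a continuous periodic local stabilizer exists. A feedback smooth away from the origin and of any prescribed period is obtained for single-input systems with analytic data, and for systems whose input Lie algebra has constant rank at least two. For analytic systems whose input Lie algebra has constant rank, our condition is equivalent to a first order open-loop descent property. An example shows that the Lie algebraic conditions known to give sampled-data stabilization do not all give continuous feedback.
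\end{abstract}

\section{Introduction}

Control Lyapunov functions are a basic tool for the stabilization of affine in the control systems
\begin{equation}\label{sys}
\dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad (x,u)\in\R^n\times\R^m,\qquad f(0)=0 .
\end{equation}
By the Artstein--Sontag theorem \cite{Art}, \cite{Son}, a globally stabilizing static feedback, smooth away from zero, exists if some smooth, positive definite and proper function $V$ satisfies
\begin{equation}\label{AS}
x\ne0,\quad (g_1V)(x)=\dots=(g_mV)(x)=0\quad\Rightarrow\quad (fV)(x)<0 .
\end{equation}
Many controllable systems have no such function. Tsinias and Theodosis \cite{TT} weakened \eqref{AS} by allowing $(fV)(x)=0$ at points where suitable Lie brackets act nontrivially on $V$.

Our notation is as follows. All vector fields are smooth ($C^\infty$). We write $XV:=(DV)X$ and $\ad_XY=[X,Y]:=(DY)X-(DX)Y$. The flow of $X$ is $e^{tX}$, and $\phi^*X:=(D\phi)^{-1}X\circ\phi$ for a diffeomorphism $\phi$. We set $M:=\R^n\setminus\{0\}$ and $\g:=Lie\{g_1,\dots,g_m\}$. The rank of $\g$ at $x$ is the dimension of $\{Y(x):Y\in\g\}$. For $m=1$ we write $g=g_1$.

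The result \cite[Proposition 3]{TT} concerns $m=1$. At each $x\ne0$ where \eqref{AS} fails, it requires an integer $N\ge1$ such that all products of brackets of $f$ and $g$, of total order at most $N$ and with no factor equal to $g$, annihilate $V$ at $x$. In particular,
\begin{equation}\label{van}
((\ad_g^if)V)(x)=0,\qquad 0\le i<N .
\end{equation}
It also requires one of the following:
\begin{itemize}
\item[(P1)] $(f^{N+1}V)(x)<0$;
\item[(P2)] $N$ is odd and $((\ad_g^Nf)V)(x)\ne0$;
\item[(P3)] $N$ is even and $((\ad_g^Nf)V)(x)<0$;
\item[(P4)] $(f^{N+1}V)(x)=0$ and $((\ad_f^Ng)V)(x)\ne0$.
\end{itemize}
The conclusion is semi-global stabilization by a sampled-data controller, which runs in open loop between samples and need not depend continuously on the sample. The extension \cite{CT} is also a sampled-data result, and the theory of \cite{MR}, \cite{FMR} gives asymptotic controllability and sampled feedback for driftless systems. Thus the hypothesis of the Artstein--Sontag theorem has been extended to higher order, but its conclusion, a global and regular state feedback, has been given up.

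Continuous time-varying stabilizers are known under other hypotheses. Coron constructed them globally for driftless systems \cite{C92}, in settings of Jurdjevic--Quinn type \cite{JQ}, \cite{C94}, and locally under local controllability assumptions \cite{C95}. The constructions in \cite{CR}, \cite{KT} rest on a strict control Lyapunov function. Explicit oscillating laws are given in \cite{MPS} for driftless systems, and in \cite{ZG} for systems with drift; the latter are local, concern sampled solutions and use brackets of length at most three. The open-loop directions that we use are classical \cite{Jur}, and belong to the ``good brackets'' described by Agrachev \cite{Agr}.

Here we show that higher order conditions on $V$ do yield a global state feedback, smooth on $M$, if it is allowed to depend on time. Theorem 1 holds for any number of inputs, with no rank condition, no homogeneity and no bound on the length of the brackets. Its hypothesis covers \eqref{AS}, (P2), (P3) and the Jurdjevic--Quinn condition, and it does not require a feedback making $V$ nonincreasing on all of $M$. Theorem 2 gives a prescribed period for two large classes of systems. Proposition 1 translates our condition into open-loop terms for analytic systems of constant rank. Proposition 2 shows that (P1) cannot be admitted without restriction.

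The main difficulty is that a maneuver which decreases $V$ at one point may increase it, at a lower order, at points arbitrarily close by. Hence maneuvers cannot be patched by a partition of unity. We use duality to replace the pointwise inequality by an inequality against one measure, and then apply Baire's theorem on the support of that measure. Section II contains the statements and Section III the proofs.

\section{Definitions and Main Results}

Let $k:\R\times\R^n\to\R^m$ be continuous on $\R\times M$, with $k(\cdot,0)=0$. Solutions of
\begin{equation}\label{cl}
\dot x=f(x)+\sum_{i=1}^m k_i(t,x)g_i(x)
\end{equation}
are classical solutions in $M$. One that tends to zero in finite time is continued by zero.

\begin{dfn}\rm
The map $k$ is a \emph{global stabilizer} if all solutions of \eqref{cl} exist for all future times and the following hold, with $\delta$ and $\tau$ independent of the initial time $t_0$:
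\begin{align}
&\text{Stability:}&&\forall\varepsilon>0\ \exists\delta>0:\ |x(t_0)|\le\delta\Rightarrow|x(t)|\le\varepsilon,\ \forall t\ge t_0;\\
&\text{Attractivity:}&&\forall R,\varepsilon>0\ \exists\tau>0:\ |x(t_0)|\le R\Rightarrow|x(t)|\le\varepsilon,\ \forall t\ge t_0+\tau .
\end{align}
It is a \emph{local stabilizer} if this holds for the solutions starting in some fixed ball centered at zero.
\end{dfn}

From now on $V:\R^n\to\R^+$ is smooth, positive definite and proper, and
\begin{equation}\label{Z}
Z:=\{x\in M:(YV)(x)=0\ \ \forall Y\in\g\},\qquad Z_0:=\{x\in Z:(fV)(x)=0\}.
\end{equation}

\begin{dfn}\rm
A point $x\in M$ is a \emph{descent point} if either $x\notin Z$, or there is a polynomial $Y(s)$ with coefficients in $\g$ and $Y(0)=0$ such that the formal power series in $s$
\begin{equation}\label{ser}
\sum_{i\ge0}\frac1{i!}\big((\ad_{Y(s)}^{\,i}f)V\big)(x)
\end{equation}
is nonzero and its first nonzero coefficient is negative.
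\end{dfn}

The choice $Y=0$ gives the inequality in \eqref{AS}. Under \eqref{van}, the choices $Y(s)=\pm sg$ give (P2) and (P3). Both the polynomial and the order of the first nonzero term may depend arbitrarily on $x$. Our main hypothesis also admits points of LaSalle type.

\medskip\noindent\textbf{Assumption 1:} \textit{There are an open, possibly empty, set $O\subset M$ and a field $X_0=f+\sum_ic_ig_i$, $c_i\in C^\infty(O)$, with $X_0V\le0$ on $O$, such that every $x\in M$ satisfies at least one of the following:
\begin{itemize}
\item[(i)] $x$ is a descent point;
\item[(ii)] $x\in O$, and the maximal trajectory of $X_0$ in $O$ through $x$ is not contained in $Z_0$.
\end{itemize}}

\begin{thm}
Suppose that Assumption 1 holds.
\begin{itemize}
\item[(a)] System \eqref{sys} has a global stabilizer that is smooth on $\R\times M$. On each compact subset of $M$ it is periodic in $t$, with a period depending on the subset.
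\item[(b)] If \eqref{sys} also has a time-periodic local stabilizer that is continuous on $\R\times\R^n$, then it has a global stabilizer that is continuous on $\R\times\R^n$, equals the local one near zero, and is periodic in $t$ on each bounded set.
\end{itemize}
\end{thm}

\begin{rem}\rm
As in the Artstein--Sontag theorem without the small control property, part (a) gives no bound on the feedback near zero. The extra hypothesis in (b) is necessary for its conclusion. So under Assumption 1 any obstruction to such a continuous stabilizer is local at the origin.
\end{rem}

We next describe descent points without brackets.

\begin{dfn}\rm
We say that $V$ \emph{falls at first order} at $x\in M$ if, for every neighborhood $\mathcal N$ of $x$, there are $c>0$ and trajectories $x_\nu:[0,t_\nu]\to\mathcal N$ of \eqref{sys}, with $x_\nu(0)=x$ and $0<t_\nu\to0$, such that
\begin{equation}\label{fall}
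V(x_\nu(t_\nu))\le V(x)-ct_\nu,\qquad |x_\nu(t_\nu)-x|^2=o(t_\nu).
\end{equation}
\end{dfn}

No uniform bound on the controls, and no regularity with respect to $x$, is required.

\begin{prop}
The function $V$ falls at first order at every descent point. The converse holds at $x$ if, near $x$, the fields $f,g_i$ are real analytic and $\g$ has constant rank.
\end{prop}

Hence, for analytic systems with $\g$ of constant rank on $M$, Theorem 1 applies whenever \eqref{fall} can be achieved from every point, by whatever open-loop controls. We now turn to a single period.

\begin{thm}
Suppose that one of the following holds:
\begin{itemize}
\item[(I)] $m=1$, every $x\in M$ is a descent point, and near each point of $M$ there are $\nu\ge1$ and continuous functions $b_i$ with
\begin{equation}\label{G}
g^{\nu+1}V=b_1\,gV+\dots+b_\nu\,g^\nu V ;
\end{equation}
\item[(II)] $\g$ has constant rank $r\ge2$ on $M$, and $V$ falls at first order at every $x\in M$.
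\end{itemize}
Then for every $T>0$ system \eqref{sys} has a $T$-periodic global stabilizer that is smooth on $\R\times M$.
\end{thm}

Condition \eqref{G} is automatic if $g$ and $V$ are real analytic on $M$, since rings of analytic germs are Noetherian. It also holds near every point where some $g^\nu V$, $\nu\ge1$, is nonzero. No analyticity is needed in (II).

\begin{corollary}
Assume the hypotheses of \cite[Proposition 3]{TT}, with (P1) and (P4) used only at points having a neighborhood on which $fV\le0$. Then the conclusions of Theorem 1 hold. If (P1) and (P4) are not used, and $g$ and $V$ are real analytic, then the conclusion of Theorem 2 holds.
\end{corollary}

The next statement limits what can be added to these results. The system is Artstein's circles \cite{Art}, \cite{Son99}, with a shifted input.

\begin{prop}
Let $n=2$, $m=1$, $f=g=(x_1^2-x_2^2,\,2x_1x_2)^T$ and $V=|x|^2$. The hypotheses of \cite[Proposition 3]{TT} hold, with (P1) and $N=1$ wherever $gV=0$. Definition 3 holds at every $x\ne0$ if $o(t_\nu)$ is replaced by $O(t_\nu)$. Nevertheless, there is no local stabilizer.
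\end{prop}

We do not know whether the restriction on (P4) in Corollary 1 is needed, or whether Assumption 1 alone gives a single period. Our last statement contains the systems of \cite[Corollary 2]{TT}.

\begin{corollary}
Let $L_1,\dots,L_{n-1}$ be distinct odd positive integers, and let $a_i$ be smooth with $a_i(y,0)\ne0$ for all $y\in\R^{n-1}$. Then the conclusion of Theorem 2 holds for
\begin{equation}
\dot y_i=a_i(y,z)z^{L_i},\quad i=1,\dots,n-1,\qquad \dot z=u .
\end{equation}
\end{corollary}

\begin{rem}\rm
Nonlinear polynomials $Y(s)$ matter when $m\ge2$. Consider $\dot y=y(z_1-z_2^2)^2+z_2^5$, $\dot z_1=u_1$, $\dot z_2=u_2$, with $V=y^2+|z|^2$. On $Z=\{z=0,\ y\neq0\}$, every nonzero linear $Y(s)$ gives a positive leading coefficient in \eqref{ser}. The choice $Y(s)=s^2g_1\pm sg_2$ gives $\pm2ys^5$, so all points are descent points.
\end{rem}

\section{Proofs}

Put $v:=\log V$ on $M$. Since $Xv=XV/V$ for every field $X$, we may replace $V$ by $v$ in \eqref{Z}, \eqref{ser} and Assumption 1. That assumption implies
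\begin{equation}\label{weak}
fv\le0\quad\text{on }Z .
\end{equation}
Let $\mathcal M$ be the set of fields $\sum_la_lY_l$ on $M$, where $Y_l\in\g$, the $a_l$ are smooth and the sum is locally finite in $x$. The $a_l$ may depend on time when the field does.

A \emph{shift} supported in an open set $\Omega\subset M$ is the end map $\phi=\phi^1$ of the flow $\phi^\tau$, $0\le\tau\le1$, of a $\tau$-dependent field in $\mathcal M$ whose coefficients vanish outside a compact subset of $\Omega$. It is an \emph{$\eta$-shift} if $|v\circ\phi^\tau-v|\le\eta$ for all $\tau$. Let $\mathcal P(\Omega,\eta)$ be the set of finite sums
\begin{equation}\label{P}
P=\sum_i\lambda_i(\phi_i^*f-f),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i<1,
\end{equation}
where the $\phi_i$ are $\eta$-shifts supported in $\Omega$. Lemmas 1 and 2 produce a field $f+Y+P$, $Y\in\mathcal M$, that strictly decreases a small perturbation of $v$ on a given compact set. Lemmas 3 and 4 realize such a field by feedback.

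\begin{lem}
Let $\mu\neq0$ be a finite positive Borel measure whose support $S$ is a compact subset of $Z_0$ consisting of descent points. For every $\eta>0$ there is an $\eta$-shift $\phi$ with $\int(\phi^*f-f)v\,d\mu<0$. If $m=1$, it can be taken of the form $\phi(x)=e^{\theta(x)g}(x)$, with $\theta\in C_c^\infty(M)$ and $|\theta|,|g\theta|\le\eta$.
\end{lem}

Here and below $e^{\theta(x)g}(x)$ is the flow of $g$ from $x$, evaluated at time $\theta(x)$.

\pf{Proof}
Enumerate the iterated brackets of the $g_i$ as $Y_1,Y_2,\dots$; for $m=1$ use only $Y_1=g$. For $\theta\in\R^d$ put $Y_\theta:=\sum_{l\le d}\theta_lY_l$. Given $d,N\ge1$, let $J(x)$ be the vector of all the numbers
\[
\big((\ad_{Y_{l_1}}\cdots\ad_{Y_{l_i}}f)v\big)(x),\qquad 0\le i\le N,\quad l_1,\dots,l_i\le d .
\]
Take $Y(s)=Y_{\alpha_1s+\dots+\alpha_Ns^N}$, with $\alpha_i\in\R^d$. The coefficients $C_0,\dots,C_N$ of \eqref{ser}, written for $v$, are polynomials in $\alpha$ and $J(x)$. Therefore the set
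\[
A_{d,N}:=\{J:\ C_0=\dots=C_{N-1}=0>C_N\text{ for some }\alpha\}
\]
is semialgebraic. We use two standard facts \cite{BCR}, \cite{vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map is a finite union of embedded smooth submanifolds, on each of which the map is smooth. Thus $A_{d,N}$ is a finite union of embedded submanifolds, each carrying a smooth choice of $\alpha$.

Each $x\in S$ has $J(x)\in A_{d,N}$ for some $d,N\ge1$, and each of the submanifolds is a countable union of compact sets. The preimages of all these compact sets form a countable closed cover of $S$. By Baire's theorem there are $d$, $N$ and an open ball $B\subset M$, centered at some $x_0\in S$, such that $J(S\cap B)$ lies in one submanifold. Extend the choice of $\alpha$ smoothly to a neighborhood of $J(x_0)$, compose with $J$ and shrink $B$. We obtain smooth maps $\alpha_i:B\to\R^d$ with
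\begin{equation}\label{unif}
C_0(x)=\dots=C_{N-1}(x)=0>C_N(x),\qquad x\in S\cap B .
\end{equation}

Choose $\chi\in C_c^\infty(B)$ with $\chi\ge0$ and $\chi(x_0)>0$, and define
\[
\theta(x):=\sum_{i=1}^N\alpha_i(x)(s\chi(x))^i,\qquad \Phi(\theta,x):=e^{Y_\theta}(x),\qquad \phi^\tau(x):=\Phi(\tau\theta(x),x).
\]
For small $s>0$ the maps $\phi^\tau$ are $C^1$ close to the identity and equal to it outside $\supp\chi$, so they are diffeomorphisms. They are generated by $\sum_l(\theta_l\circ(\phi^\tau)^{-1})Y_l$. Hence $\phi=\phi^1$ is a shift with the required smallness.

By variation of constants, $(D_x\Phi)^{-1}\partial_{\theta_l}\Phi=\int_0^1(e^{\tau Y_\theta})^*Y_l\,d\tau$. Since $D\phi=D_x\Phi+D_\theta\Phi\,D\theta$, we get
\begin{equation}\label{pull}
(\phi^*f)(x)=\big((e^{Y_\theta})^*f\big)(x)-\sum_l\big((\phi^*f)\theta_l\big)(x)\int_0^1\big((e^{\tau Y_\theta})^*Y_l\big)(x)\,d\tau ,
\end{equation}
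where the coefficients of $Y_\theta$ are frozen at $\theta(x)$. For any field $X$ we have, uniformly on compact sets,
\[
(e^{Y_\theta})^*X=\sum_{i\le N}\frac1{i!}\ad_{Y_\theta}^iX+O(|\theta|^{N+1}).
\]
Apply $Dv(x)$ to \eqref{pull} at $x\in S\cap B$. All elements of $\g$ annihilate $v$ at $x$, so the integrals contribute $O(s^{N+1})$. By \eqref{unif} and $fv=0$ on $S$,
\[
\int(\phi^*f-f)v\,d\mu=s^N\int_{B}C_N\chi^N\,d\mu+O(s^{N+1}).
\]
The last integral is negative because $x_0\in\supp\mu$. Now take $s$ small.\eop

For $m=1$ we have $(e^{\sigma g})^*g=g$. So \eqref{pull} gives, for every diffeomorphism $\phi(x)=e^{\theta(x)g}(x)$,
\begin{equation}\label{h}
((\phi^*f)v)(x)=h(x,\theta(x))\quad\text{for }x\in Z,\qquad h(x,\sigma):=\big(((e^{\sigma g})^*f)v\big)(x).
\end{equation}

\begin{lem}
Under Assumption 1, for every compact $K\subset M$ and $\eta>0$ there are $P\in\mathcal P(M,\eta)$, $Y\in\mathcal M$ and $W\in C_c^\infty(O)$ such that $|W|\le\eta$ and
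\begin{equation}\label{strict}
(f+Y+P)(v+W)<0\quad\text{on }K .
\end{equation}
For $m=1$ the shifts in $P$ can be taken as in Lemma 1.
\end{lem}

The duality between Lyapunov functions and invariant measures used below goes back to Sullivan \cite{Sul}. Strict Lyapunov functions obtained by perturbation are familiar from Jurdjevic--Quinn theory \cite{MM}.

\pf{Proof}
Let $\mathcal Q\subset C(Z_0\cap K)$ be the convex cone of the functions $Pv+X_0W$. Here $W\in C_c^\infty(O)$, and $P$ is any finite nonnegative combination of fields $\phi^*f-f$, where $\phi$ is an $\eta$-shift (of the special form if $m=1$). We claim that $\mathcal Q$ contains a function that is negative everywhere on $Z_0\cap K$.

Suppose not. By the Hahn--Banach theorem, a nonzero positive measure $\mu$ on $Z_0\cap K$ has nonnegative integral on all of $\mathcal Q$. In particular $\int X_0W\,d\mu=0$ for all $W\in C_c^\infty(O)$. Let $x\in O\cap\supp\mu$, and let $e^{tX_0}(x)$ be defined. Take $W\ge0$, positive at $e^{tX_0}(x)$ and supported very near that point. Then $\int W\circ e^{\sigma X_0}d\mu$ is constant for $\sigma$ between $0$ and $t$, and it is positive at $\sigma=t$. Hence $e^{tX_0}(x)\in\supp\mu\subset Z_0$. So no point of $\supp\mu$ satisfies alternative (ii) of Assumption 1, and all are descent points. This contradicts Lemma 1 and proves the claim.

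Fix $P$ and $W$ with $Pv+X_0W<0$ on $Z_0\cap K$. We show that every $x\in K$ has a neighborhood and a number $\varepsilon_x>0$ with the following property: for each $x'$ in that neighborhood and $0<\varepsilon<\varepsilon_x$, some $Y\in\g$ satisfies
\begin{equation}\label{pt}
\big((f+Y+\varepsilon P)(v+\varepsilon W)\big)(x')<0 .
\end{equation}

\emph{Case 1: $x\notin Z_0$.} By \eqref{weak} some $Y\in\g$ has $((f+Y)v)(x)<0$, and \eqref{pt} follows by continuity.

\emph{Case 2: $x\in Z_0\cap O$.} Take $Y=\sum_ic_i(x')g_i$. The left side of \eqref{pt} is the value at $x'$ of $X_0v+\varepsilon(Pv+X_0W)+\varepsilon^2PW$, and $X_0v\le0$.

\emph{Case 3: $x\in Z_0\setminus O$.} Near $x$ we have $W=0$ and $Pv<0$. If $x'\in Z$, take $Y=0$ and use \eqref{weak}. Otherwise $(Yv)(x')$ can be made as negative as we wish.

By compactness, one $\varepsilon$ works on all of $K$. We take it so small that $\varepsilon P\in\mathcal P(M,\eta)$ and $\varepsilon|W|\le\eta$. Inequality \eqref{pt} is open in $x'$ and convex in $Y$, so a partition of unity gives $Y\in\mathcal M$ for which it holds on $K$. Rename $\varepsilon P$ and $\varepsilon W$ as $P$ and $W$.\eop

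For a time-dependent field $G$ and a function $U(t,x)$, write $D_GU:=\partial_tU+GU$.

\begin{lem}
Let $P\in\mathcal P(\Omega,\eta)$, $Y\in\mathcal M$, $w\in C^\infty(M)$, $\gamma>0$ and $t_1<t_2$. On $[t_1,t_2]\times M$ there are a smooth field $G$ with $G-f\in\mathcal M$, a smooth function $U$ and a smooth family of diffeomorphisms $\Psi_t$ such that
\[
|v\circ\Psi_t-v|\le\eta,\qquad |U(t,\Psi_t(\cdot))-w|\le\gamma,\qquad (D_GU)(t,\Psi_t(\cdot))\le(f+Y+P)w+\gamma .
\]
Outside a compact subset of $\Omega$ we have $G=f+Y$, $U=w$ and $\Psi_t=\mathrm{id}$. Moreover, $G=f+Y$ for $t$ near $t_1$ and $t_2$, and $U=w$ at these two times.
\end{lem}

\pf{Proof}
Write $P$ as in \eqref{P}. Define a smooth $1$-periodic family $\psi_q$ as follows. For each $i$ in turn, it travels along $\phi_i^\tau$, rests at $\phi_i$ for a time $\lambda_i$, and travels back. For the remaining time, which includes a neighborhood of $q=0$, it is the identity. Let $\beta(q)$ be smooth and $1$-periodic with mean $1$, equal to $1$ near $q=0$, and zero whenever $\psi_q\ne\mathrm{id}$. Let $\kappa\in C_c^\infty(\Omega)$ equal $1$ near the supports of the shifts. Put
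\[
F_q:=\psi_q^*f+(1-\kappa+\kappa\beta(q))Y,\qquad \bar F:=\int_0^1F_q\,dq .
\]
If the travel times are short, then $\bar Fw\le(f+Y+P)w+\gamma/2$. Let $q=\omega(t-t_1)$, where $\omega(t_2-t_1)$ is a large integer, and put
\[
\hat U:=w-\frac1\omega\int_0^q(F_{q'}-\bar F)w\,dq' .
\]
Then $\hat U=w+O(1/\omega)$ and $\partial_t\hat U+F_q\hat U=\bar Fw+O(1/\omega)$, with errors supported in $\supp\kappa$.

Now change variables by $\Psi_t:=\psi_q$, and put $U(t,\cdot):=\hat U(t,\Psi_t^{-1}(\cdot))$. When $\psi_q\neq\mathrm{id}$, the second term of $F_q$ vanishes near the supports of the shifts, so the change of variables does not affect it. Thus $F_q$ becomes
\[
G=f+(1-\kappa+\kappa\beta(q))Y+(\partial_t\Psi_t)\circ\Psi_t^{-1}.
\]
All the assertions follow for large $\omega$.\eop

In the next lemma, \emph{piecewise smooth} means continuous, and smooth on $I\times M$ for each of finitely many closed intervals $I$ covering a period. The oscillations are those of Kurzweil and Jarn\'{\i}k \cite{KJ}.

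\begin{lem}
Let $G=f+\sum_la_l(t,x)Y_l$, with $G-f\in\mathcal M$ and $T$-periodic coefficients. Let $U$ be $T$-periodic and piecewise smooth, and let $\varepsilon:M\to(0,\infty)$ be continuous. Then there are a $T$-periodic feedback, smooth on $\R\times M$, with closed-loop field $G'$, and a $T$-periodic piecewise smooth $U'$, such that $|U'-U|\le\varepsilon$ and $D_{G'}U'\le D_GU+\varepsilon$.
\end{lem}

\pf{Proof}
Using a partition of unity, we may assume that each $Y_l$ is an iterated bracket and that $a_l$ vanishes outside a compact subset of an open set $\mathcal N_l$. We may also assume that the $\mathcal N_l$ are relatively compact in $M$ and form a locally finite family.

Consider a term $a[Y',Y'']$ supported in $\mathcal N_l$. Take $b\in C_c^\infty(\mathcal N_l)$ equal to $1$ near the support of $a$, and put $A=aY'$, $B=bY''$. Then $a[Y',Y'']=[A,B]+(Y''a)Y'$. Define
\[
E:=\sqrt2(\cos\vartheta\,A+\sin\vartheta\,B),\qquad U_1:=\sqrt2(\cos\vartheta\,BU-\sin\vartheta\,AU).
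\]
We have $\partial_\vartheta U_1=-EU$, and the mean of $EU_1$ over $\vartheta$ is $[A,B]U$. Hence $U_2:=\int_0^\vartheta([A,B]U-EU_1)\,d\vartheta'$ is periodic in $\vartheta$. Set $\vartheta=\omega t$, with $\omega T\in2\pi\mathbb N$, and
\[
\tilde G:=G-[A,B]+\omega^{1/2}E,\qquad \tilde U:=U+\omega^{-1/2}U_1+\omega^{-1}U_2 .
\]
Substitution gives $\tilde U=U+O(\omega^{-1/2})$ and $D_{\tilde G}\tilde U=D_GU+O(\omega^{-1/2})$, with errors supported in $\mathcal N_l$.

This step replaces the given term by multiples of the shorter brackets $Y'$ and $Y''$, supported in $\mathcal N_l$. Finitely many steps reduce $a_lY_l$ to a combination of the $g_i$. Choose the frequencies successively, so that the total error of these steps is at most $2^{-l}\inf_{\mathcal N_l}\varepsilon$. Do this for $l=1,2,\dots$. Each compact set is affected by only finitely many steps, which proves the lemma.\eop

\pf{Proof of Theorem 1}
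Fix $T>0$. For $j\in\mathbb Z$, apply Lemma 2 with $K=\{|v-j|\le3\}$ and $\eta=0.001$. Apply Lemma 3 on $[0,T]$ with $w=v+W$, extend periodically, and apply Lemma 4. With small tolerances we obtain a smooth $T$-periodic feedback $k^j$, a function $U_j$ with $|U_j-v|\le0.005$, and $\delta_j>0$ such that $\dot U_j\le-\delta_j$ along the closed loop in $\{|v-j|\le2\}$. So a solution for $k^j$ that stays in this set during $[t_0,t]$ satisfies
\begin{equation}\label{band}
v(x(t))\le v(x(t_0))-\delta_j(t-t_0)+0.01 .
\end{equation}
This has two consequences, for levels lying in $[j-2,j+2]$.
\begin{itemize}
\item[(S1)] As long as the feedback equals $k^j$ on $\{c\le v\le c+0.1\}$, a solution starting in $\{v\le c\}$ stays in $\{v\le c+0.01\}$.
\item[(S2)] Let $0\le c'-c\le1$, and let the feedback equal $k^j$ on $\{c\le v\le c'+0.1\}$ during an interval of length at least $2/\delta_j$. A solution starting this interval in $\{v\le c'\}$ ends it in $\{v\le c+0.01\}$.
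\end{itemize}
For (S1), apply \eqref{band} from the last time at which $v=c$. For (S2), note that (S1) and \eqref{band} force the solution to reach $\{v\le c\}$, and then use (S1) again.

(a) On $\{j\le v\le j+1\}$ define
\[
k:=k^j+\Gamma_j(t,v)(k^{j+1}-k^j).
\]
The smooth function $\Gamma_j$ has values in $[0,1]$ and alternates in time between two profiles. In phase A it passes from $0$ to $1$ within $[j+0.3,j+0.4]$. In phase B it does so within $[j+0.6,j+0.7]$. Each phase lasts at least $\max\{2/\delta_j,2/\delta_{j+1}\}$. The phases are joined by convex interpolation, over intervals so short that $v$ cannot rise from $j+0.41$ to $j+0.5$ during one of them. This is possible because $\dot v$ is bounded on $\{j\le v\le j+1\}$, independently of $\Gamma_j$. We take the period of $\Gamma_j$ to be a multiple of $T$. Then $k$ is smooth on $\R\times M$ and periodic on each compact subset of $M$.

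At all times $k=k^j$ on $\{|v-j|\le0.3\}$. By (S1), a solution starting in $\{v\le j\}$ never leaves $\{v\le j+0.01\}$. This gives stability and existence for all future times.

Now suppose $v\le j+1$ at some time, so that $v\le j+1.01$ afterwards. During the next complete phase A of $\Gamma_j$ we have $k=k^{j+1}$ on $\{j+0.4\le v\le j+1.3\}$, and (S2) gives $v\le j+0.41$ at its end. Thus phase B starts with $v\le j+0.5$. During it $k=k^j$ on $\{j-0.3\le v\le j+0.6\}$, and (S2) gives $v\le j$ at its end. So the passage from $\{v\le j+1\}$ to $\{v\le j\}$ takes at most two periods of $\Gamma_j$. This proves attractivity.

(b) Let $k^{loc}$ be the local stabilizer, and construct $k$ as above with $T$ equal to its period. Choose an integer $a\le-3$ such that the solutions for $k^{loc}$ starting in $\{v\le a+2\}$ stay in $\{v\le-1\}$ and tend to zero uniformly. Put
\[
\tilde k:=k^{loc}+\Gamma(t,v)(k-k^{loc}),
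\]
where $\Gamma=0$ for $v\le a$ and $\Gamma=1$ for $v\ge1$. Again $\Gamma$ alternates between two long phases with short transitions, and its period is a multiple of $T$. In phase A, $\Gamma=1$ for $v\ge a+\frac12$. In phase B, $\Gamma=0$ for $v\le0$.

By (a), every solution reaches $\{v\le1\}$, in a time that is uniform on bounded sets, and then stays in $\{v\le1.01\}$. A sufficiently long phase A brings it into $\{v\le a+1.01\}$, and after a short transition $v\le a+2$. During phase B it is therefore a solution for $k^{loc}$. If this phase is long enough, the solution ends it in a ball from which solutions for $k^{loc}$ never leave $\{v<a\}$. From then on only $k^{loc}$ acts. Since $\tilde k=k^{loc}$ near zero, $\tilde k$ has all the stated properties.\eop

\pf{Proof of Proposition 1}
With large controls, any concatenation of arcs of the fields $\pm g_i$ can be followed arbitrarily closely in arbitrarily short time. By the product and commutator formulas for flows, the same holds for an arc $e^{\tau Y}(x)$, $0\le\tau\le1$, with $Y\in\g$. Call such a motion a jump by $e^Y$. Below, jumps have duration and error at most $t^2$.

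Let $x$ be a descent point. If $x\notin Z$, choose $Y\in\g$ with $((f+Y)V)(x)<0$, jump by $e^{tY}$, and use $u=0$ for time $t$. If $x\in Z$, fix $s>0$ so small that the arc $e^{\tau Y(s)}(x)$ lies in the interior of $\mathcal N$ and $(((e^{Y(s)})^*f)V)(x)<0$. Jump by $e^{Y(s)}$, use $u=0$ for time $t$, and jump by $e^{-Y(s)}$. In both cases the end point is $x+t\xi+O(t^2)$ with $DV(x)\xi<0$. This gives \eqref{fall}.

Conversely, let $V$ fall at first order at $x\in Z$, and let $\g$ have constant rank $r$ near $x$. By the Frobenius theorem there are coordinates $(y,z)\in\R^{n-r}\times\R^r$, centered at $x$, in which $\g$ spans the $z$-directions. Then $\dot y=F(y,z)$, where $F$ is the $y$-component of $f$. Put $p:=\partial_yv$. We claim, without using analyticity, that
\begin{equation}\label{neg}
p(x)F(0,z)<0\quad\text{for some }z\text{ arbitrarily close to }0 .
\end{equation}
Otherwise, along trajectories from $x$ in a small product neighborhood we have $|y(t)|\le Ct$ and $p(x)\dot y\ge-C|y|$. Since $\partial_zv(x)=0$, Taylor's formula gives
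\[
v(x(t))-v(x)\ge-C't^2-C'|x(t)-x|^2 ,
\]
which contradicts \eqref{fall}.

Now let $f$ and the $g_i$ be analytic, and take the coordinates analytic. Choose $Y_1,\dots,Y_r\in\g$ independent at $x$, and put $Y_\theta=\sum_l\theta_lY_l$. The flows of these fields preserve $y$, so
\[
H(\theta):=\big(((e^{Y_\theta})^*f)v\big)(x)=p(x)F(e^{Y_\theta}(x)).
\]
This function is analytic, and $\theta\mapsto e^{Y_\theta}(x)$ is a local diffeomorphism onto $\{y=0\}$. By \eqref{neg}, zero is in the closure of $\{H<0\}$. The curve selection lemma \cite{Loj} gives an analytic arc $\theta(s)$ with $\theta(0)=0$ and $H(\theta(s))<0$ for small $s>0$. The first nonzero Taylor coefficient of $H\circ\theta$ is negative, and it is unchanged if $\theta$ is replaced by a Taylor polynomial of high degree. Hence $x$ is a descent point.\eop

\pf{Proof of Theorem 2}
Inequality \eqref{weak} holds in both cases; in case (II) it follows from \eqref{neg}. Put $\Omega_j:=\{|v-j|<1\}$. The key is the following property, in which the gain $\delta_j$ does not depend on the loss $\varepsilon$.
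\begin{itemize}
\item[(Q)] For each $j\in\mathbb Z$ there is $\delta_j>0$ such that, for every $\varepsilon>0$, some $P\in\mathcal P(\Omega_j,0.01)$ satisfies $(f+P)v<\varepsilon$ on $Z$ and $(f+P)v<-\delta_j$ on $Z\cap\{|v-j|\le0.8\}$.
\end{itemize}

\noindent\textbf{Step 1: (Q) implies the conclusion.}
Let $\varepsilon_j:=\min\{0.01/T,\delta_j/8\}$. Choose a continuous $\varepsilon:M\to(0,0.01)$ with $\varepsilon\le\varepsilon_j$ on $\{|v-j|\le2\}$ for every $j$. Let $P_j$ be given by (Q) with the constant $\frac13\inf_{\Omega_j}\varepsilon$. There is $Y\in\mathcal M$ such that, for all $j$,
\[
(f+Y)v<\tfrac\varepsilon3,\quad (f+Y+P_j)v<\tfrac\varepsilon3\ \text{ on }M,\qquad (f+Y+P_j)v<-\delta_j\ \text{ on }\{|v-j|\le0.8\}.
\]
Indeed, $Y=0$ works near a point of $Z$, and a large element of $\g$ works near any other point. The conditions are convex in $Y$ and locally finite in number, so a partition of unity applies.

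The sets $\Omega_j$ with $j$ of a given parity are disjoint. We may therefore apply Lemma 3, with $w=v$ and $\gamma=\frac13\inf_{\Omega_j}\varepsilon$, to all even $j$ on $[0,T/2]$ and to all odd $j$ on $[T/2,T]$. Extend periodically, and apply Lemma 4 with tolerance $\varepsilon/3$. We obtain a $T$-periodic feedback, smooth on $\R\times M$, and a $T$-periodic function $U$ with $|U-v|\le0.02$. Along the closed loop, $\dot U\le\varepsilon_j$ on $\{|v-j|\le1\}$. During the half period assigned to $j$, we have $\dot U\le-\delta_j/2$ on $\{|v-j|\le0.7\}$.

Follow a solution over any interval of length $T$, starting with $U=U_0\in[j-\frac12,j+\frac12]$. Then $U\le U_0+0.01$ throughout. If $U$ reaches $U_0-0.1$, its final value is at most $U_0-0.09$. Otherwise the solution stays in $\{|v-j|\le0.7\}$, and $U$ decreases by at least $\delta_jT/4-\varepsilon_jT/2\ge\delta_jT/8$. Iterating these estimates gives stability and attractivity.

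\medskip\noindent\textbf{Step 2: (Q) in case (I).}
Let $K:=\{|v-j|\le1\}$. There are $\ell>0$ and $\nu$ with the following property: on an orbit segment of $g$ of duration $\ell$ starting in $K$, either $gV$ has fewer than $\nu$ zeros, or $gV$ vanishes on the whole orbit. By compactness it suffices to check this where one relation \eqref{G} holds with bounded $b_i$. There $\xi(\sigma):=(gV)(e^{\sigma g}(x))$ solves $\xi^{(\nu)}=\sum_ib_i\xi^{(i-1)}$. If $\xi$ has $\nu$ zeros, Rolle's theorem gives $\max|\xi^{(i-1)}|\le\ell\max|\xi^{(i)}|$ for $1\le i\le\nu$. For small $\ell$ this forces $\xi\equiv0$ on the segment. Uniqueness for the linear equations given by \eqref{G} extends this to the orbit.

Put $E:=Z\cap\{|v-j|\le0.95\}$ and $E_s:=\{e^{\sigma g}(x):x\in E,\ |\sigma|\le s\}$. Fix $s>0$ so small that
\[
E_{2s}\subset\Omega_j,\qquad 5s\nu\le\ell,\qquad 5s\nu\max_K|gv|<0.01 .
\]
Every point of an orbit segment in $E_{2s}$ is within time $2s$ of a zero of $gV$ lying in $E$. So either $v$ is constant on the segment, or its duration is less than $5s\nu$. In both cases
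\begin{equation}\label{osc}
v\text{ varies by less than }0.01\text{ on each orbit segment of $g$ contained in }E_{2s}.
\end{equation}
By Lemma 2 with $O=\emptyset$, and by \eqref{h}, there are $\delta_j>0$, finitely many weights $\lambda_i\ge0$ with $\sum\lambda_i<1$, and functions $\theta_i$ with $|\theta_i|\le s/12$ and $|g\theta_i|\le1/4$, such that
\begin{equation}\label{gain}
fv+\sum_i\lambda_i\big(h(\cdot,\theta_i)-fv\big)<-\delta_j\quad\text{on }E .
\end{equation}
These data are now fixed. We cut the $\theta_i$ off in thin layers, defined by an approximate first integral of $g$.

Given an integer $I$, choose smooth $\chi_1,\dots,\chi_I:\R\to[0,1]$, equal to $1$ on $[j-0.82,j+0.82]$ and to $0$ outside $[j-0.92,j+0.92]$, such that the sets $\{0<\chi_a<1\}$ are pairwise disjoint. Choose $L>s\max_a\max|\chi_a'|$.

By \eqref{osc} and compactness, $E_{2s}$ has a compact neighborhood in $\Omega_j$ in which $v$ varies by less than $0.02$ on every orbit segment of duration at most $L$. Take a smooth $\kappa$ with values in $[0,1]$, supported in this neighborhood and equal to $1$ on an open set $\mathcal N\supset E_{2s}$. Put
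\[
\rho:=\frac1L\int_0^Lv\circ e^{\sigma\kappa g}\,d\sigma .
\]
Then $|\rho-v|\le0.02$ and $\kappa\,g\rho=(v\circ e^{L\kappa g}-v)/L$. In particular $|g\rho|\le1/L$ on $\mathcal N$.

Next take a smooth $\zeta_0$ with values in $[0,1]$ and $\zeta_0=1$ on $E_s$. Choose its compact support so close to $E_s$ that its images under $e^{\sigma g}$, $|\sigma|\le s$, lie in $\mathcal N$. Let $b\ge0$ be smooth and supported in $[-s,s]$, with $\int b=1$ and $\int|b'|\le3/s$. The function $\zeta:=\int b(\sigma)\,\zeta_0\circ e^{\sigma g}\,d\sigma$ has compact support in $\mathcal N$, equals $1$ on $E$, and satisfies $0\le\zeta\le1$ and $|g\zeta|\le3/s$.

Put $\theta_{ia}:=\theta_i\,\zeta\,\chi_a(\rho)$. Then $|g\theta_{ia}|\le\frac14+\frac14+\frac1{12}<1$. For $0\le\tau\le1$, the Jacobian determinant of $x\mapsto e^{\tau\theta_{ia}(x)g}(x)$ is a positive multiple of $1+\tau g\theta_{ia}$. This map is thus a local diffeomorphism of $\R^n$ equal to the identity outside a compact set, hence a diffeomorphism. We obtain $0.01$-shifts $\phi_{ia}$ supported in $\Omega_j$. Let
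\[
P:=\frac1I\sum_{i,a}\lambda_i(\phi_{ia}^*f-f).
\]
On $Z\setminus E$ all the $\theta_{ia}$ vanish. At $x\in E$ we have $\chi_a(\rho(x))\in\{0,1\}$ for all but at most one $a$, and these values all equal $1$ if $|v(x)-j|\le0.8$. By \eqref{h}, \eqref{weak} and \eqref{gain}, we get $(f+P)v\le C/I$ on $Z$, with $C$ independent of $I$, and $(f+P)v<-\delta_j$ on $Z\cap\{|v-j|\le0.8\}$. Taking $I$ large proves (Q).

\medskip\noindent\textbf{Step 3: (Q) in case (II).}
Let $x_0\in Z$ with $|v(x_0)-j|\le0.8$. Take Frobenius coordinates $(y,z)$ centered at $x_0$, with $p$ and $F$ as in the proof of Proposition 1. Work in a product of balls, relatively compact in the chart and in $\Omega_j$, on which $v$ varies by less than $0.01$ and $r$ elements of $\g$ form a frame. If a diffeomorphism $\phi$ of this product preserves $y$, then
\begin{equation}\label{pF}
((\phi^*f)v)(x)=p(x)F(\phi(x))\le C\qquad\text{at points }x\in Z ,
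\end{equation}
with $C>0$ independent of $\phi$. By \eqref{neg} there are $z^*\ne0$ and $\rho,\delta>0$ such that
\[
p(y,z)F(y,z')<-2\delta\qquad\text{for }|y|,|z|\le2\rho,\quad|z'-z^*|\le\rho ,
\]
all these points lying in the product.

Given $I$, choose radii $\rho<\rho_1<\rho_1'<\dots<\rho_I<\rho_I'<2\rho$. Since $r\ge2$, the ball $B^*:=\{|z-z^*|<\rho\}$ meets $I$ distinct rays from the origin. Enclose these rays in pairwise disjoint open cones $D_1,\dots,D_I$. There is an isotopy $\zeta_a^\tau$ of the $z$-ball, compactly supported in $\{|z|<\rho_a'\}\cup D_a$, that carries $\{|z|\le\rho_a\}$ into $B^*$: first shrink this ball radially, then slide it along the ray. Let $\chi_a(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le\rho_a$ and to $0$ for $|y|\ge\rho_a'$. The isotopy
\[
\phi_a^\tau(y,z):=\big(y,\zeta_a^{\tau\chi_a(y)}(z)\big)
\]
moves only $z$, so its generator is in $\mathcal M$. It defines a $0.01$-shift $\phi_a$ supported in $\Omega_j$.

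Fix $x=(y,z)\in Z$. Call $a$ exceptional if $|y|\in(\rho_a,\rho_a')$, or $|z|\in(\rho_a,\rho_a')$, or $z\in D_a$. At most three indices are exceptional. For any other index, either $|y|,|z|\le\rho_a$ and the value in \eqref{pF} is less than $-2\delta$, or $\phi_a(x)=x$ and that value is $(fv)(x)\le0$. Hence the mean $\frac1I\sum_a(\phi_a^*f)v$ is at most $3C/I$ on $Z$. It is less than $-2\delta$ on $Z\cap\{|y|,|z|\le\rho\}$.

Cover the compact set $Z\cap\{|v-j|\le0.8\}$ by finitely many boxes $\{|y|,|z|<\rho\}$, say $L$ of them, and give each of the $LI$ shifts the weight $1/(2LI)$. (If the set is empty, take $P=0$.) The number $L$ and the constants $\delta$, $C$ of the boxes do not depend on $I$. Together with \eqref{weak}, this gives (Q) for large $I$, with $\delta_j=\min\delta/(2L)$.\eop

\pf{Proof of Corollary 1}
Points where $gV\neq0$ or $fV<0$ are descent points. So are the points where \eqref{van} holds together with (P2) or (P3). Let $O$ be the interior of $\{x\in M:(fV)(x)\le0\}$, and let $X_0=f$. Suppose that a trajectory of $f$ in $O$ lies in $Z_0$. Along it $f^iV=0$ for all $i\ge1$. Also $D(fV)=0$ there, since $fV$ has a local maximum at each of its points. The identity
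\[
(\ad_f^{i+1}g)V=f\big((\ad_f^ig)V\big)-(\ad_f^ig)(fV)
\]
shows by induction that all the $(\ad_f^ig)V$ vanish along the trajectory. This excludes both (P1) and (P4). Hence Assumption 1 holds. The last assertion is case (I) of Theorem 2.\eop

\pf{Proof of Proposition 2}
We have $fV=gV=2x_1|x|^2$. For $x_1=0$ and $x\neq0$ we have $f^2V=g^2V=-2x_2^4<0$. This proves the first assertion. Points with $x_1\ne0$ are descent points. At the other points of $M$, the constant control $u=t^{-1/2}-1$ on $[0,t]$ leads to $e^{\sqrt t\,g}(x)$. The displacement is $O(\sqrt t)$, and $V$ changes by $-x_2^4t+O(t^{3/2})$. This proves the second assertion.

Suppose that a local stabilizer exists. The field $g$ is tangent to the circle that has the segment from $0$ to $x^*=(0,d)$ as a diameter. Fix a small $d>0$ and any $\tau>0$, and solve \eqref{cl} on this circle backward from $x(\tau)=x^*$. By stability, this solution avoids a fixed neighborhood of zero, so it exists on $[0,\tau]$. Thus for every $\tau$ there is a solution with $|x(0)|\le d$ and $|x(\tau)|=d$. This contradicts attractivity.\eop

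\pf{Proof of Corollary 2}
Take $V=|y|^2+z^2$. Then $g^2V=2$, so \eqref{G} holds, and $Z=\{z=0,\ y\ne0\}$. For $Y(s)=sg$, the series \eqref{ser} at $(y,0)$ is the Taylor series of $2\sum_iy_ia_i(y,s)s^{L_i}$. Its first nonzero term has the odd degree $\min\{L_i:y_i\ne0\}$. So one of the choices $Y(s)=\pm sg$ makes that term negative, and case (I) of Theorem 2 applies.\eop

\end{document}
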